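# TIES ADD UP: THE LIFETIME VALUE OF A PROCESS SCORE IN BRANCH SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sampled continuations rank the branches of a search, a process reward model (PRM) can be used to break their ties. Its gain has been measured one sampling budget at a time, and it fades as the budget grows. We ask what these gains add up to over all budgets, and call the sum the score's *lifetime value*. For two branches, it equals the score's ranking accuracy minus one half, however close or far apart the branches are. For $K$ branches, the sum over all beam widths is a fixed multiple of Kendall's $\tau$. When one branch is selected, every tie-breaker has lifetime value between $\mathbf{H_K-K}$ and $\mathbf{H_K-1}$, where $H_K$ is the harmonic number, and both constants are sharp. When $B$ branches are kept, the largest possible lifetime value has order $\log\binom KB$, uniformly in $B$ and $K$. The bounds require no separation between success probabilities. They do require reference grading: under self-consistency, the lifetime value can be infinite with two branches.

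## 1 INTRODUCTION

A search can evaluate a reasoning branch with a PRM (Lightman et al., 2023), or by counting how many sampled continuations reach the correct answer (Wang et al., 2024). Anonymous (2026) combines the two by ranking branches on these counts and passing the ties to a PRM. On ProcessBench, the measured gain of one PRM drops from 0.97 points with one continuation per branch to $-0.05$ with eight. That paper recommends evaluating a score by such gains, in place of its accuracy on step labels.

A gain at one budget, however, depends on the difficulty of the comparison as well as on the score. Branches with very different success probabilities offer a large gain but soon stop tying. Similar branches offer a small gain but keep tying for a long time. We therefore study the area under the curve of gain against budget. Summing the existing bound (Anonymous, 2026, Proposition F.4) limits this area to order $K/\Delta^2$, where $\Delta$ is the gap between the best success probability and the next. This is unbounded even for two branches.

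We find that the gaps can be removed entirely. Our three results go from an identity to optimal bounds.

- **Tie-breaking gains add up to ranking accuracy.** Summed over budgets and beam widths, a score's gain is half the difference between the numbers of pairs it orders correctly and incorrectly (Theorem 1). The part still available after a given budget comes from the pairs that sampling misorders at that budget.
- **A tie-breaker can help logarithmically and hurt linearly.** When one of $K$ branches is selected, the lifetime value is at most $H_K-1$ and at least $H_K-K$. Neither constant can be improved. A perfect score earns at least $1-1/K$ whenever the best branch is unique (Theorem 2).
- **For a beam, the ceiling is the information in the choice.** The largest lifetime value at width $B$ is within absolute constant factors of $\log\binom KB$ (Theorem 3).

## 2 Recoverability, Ties, and Lifetime Value

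### 2.1 Selection from rollout counts

Fix $K\ge2$ candidate branches. The *recoverability* $V_j$ of candidate $j$ is the probability that a sampled continuation, or *rollout*, ends correctly. We index candidates so that $V_1\ge\dots\ge V_K$. All rollouts are independent. At budget $m\ge0$, candidate $j$ has success count $X_j\sim\mathrm{Bin}(m,V_j)$.

A selector of *width* $B\in\{1,\dots,K-1\}$ keeps $B$ candidates with the largest counts and drops the rest. The baseline resolves ties uniformly. Equivalently, it ranks the *keys* $Y_j=X_j+U_j$, where the $U_j$ are independent and uniform on $(0,1)$. A *score* is a fixed vector $S\in\mathbb R^K$, such as PRM outputs or validity labels. Its selector ranks lexicographically by $(X_j,S_j,U_j)$.

We write $[k]=\{1,\dots,k\}$ and $H_k=\sum_{i\le k}1/i$. The mean of $V$ over a set $\mathcal T$ is $\bar V_{\mathcal T}$. Logarithms are natural unless a base is shown.

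### 2.2 Gains across budgets

Let $G_{m,B}(S)$ be the expected total recoverability of the candidates kept using $S$, minus that of the baseline. Anonymous (2026) studies the case $B=1$. The **lifetime value** of $S$ is

$$A_B(S)=\sum_{m=0}^{\infty}G_{m,B}(S).$$

The term $m=0$ is the gain from using the score alone. The *perfect score* is $S=V$, and we write $A_B^\star(V)$ for its lifetime value. For any realized counts, $V$ resolves ties best and $-V$ resolves them worst. Hence

$$G_{m,B}(-V)\le G_{m,B}(S)\le G_{m,B}(V). \tag{1}$$

The same bounds hold for any tie rule, including one that changes with $m$ or reads the rollouts.

## 3 What the Gains Add Up To

For $V_i>V_j$, let $e_{ij}(n)=\Pr[Y_j>Y_i]$ be the probability that sampling misorders the pair at budget $n$. Kendall's (1938) rank correlation is

$$\tau(S,V)=\binom K2^{-1}\sum_{i<j}\operatorname{sgn}(S_i-S_j)\operatorname{sgn}(V_i-V_j).$$

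**Theorem 1 (Sum rule).** *For every $V$, every score $S$, and every $n\ge0$,*

$$\sum_{B=1}^{K-1}\sum_{m\ge n}G_{m,B}(S)=\sum_{(i,j):\,V_i>V_j}\operatorname{sgn}(S_i-S_j)\,e_{ij}(n). \tag{2}$$

*The absolute values of the terms on the left sum to at most $\binom K2$. Taking $n=0$ gives*

$$\sum_{B=1}^{K-1}A_B(S)=\frac12\binom K2\,\tau(S,V).$$

*(Proof in Appendix A.)*

For two unequal branches, the lifetime value is $+\frac12$ if the score orders them correctly, $-\frac12$ if it reverses them, and zero if it ties them. A correct order is worth the same for recoverabilities $(1,0)$ as for $(0.501,0.500)$. The first pair pays everything at $m=0$, while the second pays over hundreds of thousands of budgets.

The absolute bound allows us to average over any distribution of $(V,S)$. On unequal pairs, the mean lifetime value is thus ranking accuracy minus one half, with tied scores receiving half credit. Accuracy here concerns recoverability, which may disagree with step validity.

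**Takeaway.** For pairs, the gap determines when a score earns its gain, and the correctness of its ranking determines the total.

## 4 How Much a Tie-Breaker Can Earn

### 4.1 Selecting one branch

The sum rule gives a perfect score a total of $K(K-1)/4$ when the recoverabilities are distinct. It does not say how much of this reaches a given width. At width one, the amount is at most logarithmic.

**Theorem 2 (Harmonic bounds).** *For every $V\in[0,1]^K$ and every score $S$,*

$$H_K-K\;\le\;A_1(S)\;\le\;H_K-1.$$

*If $V_1>V_2$, then also $A_1^\star(V)\ge1-1/K$. All three constants are best possible for every $K$. (Proof in Appendix B.)*

With five candidates and a unique best one, a perfect score therefore earns between $4/5$ and $77/60$. A poor score can lose almost $163/60$. On any distribution of candidate pools, the mean gain over any $M$ distinct budgets is at most $(H_K-1)/M$, by (1) and the nonnegativity of the perfect score's gains.

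The proof follows the probability that candidate $k$ outranks all of candidates $1,\dots,k-1$. This probability starts at $1/k$. Whatever a tie-breaker gains by demoting $k$ is bounded by the amount that the next rollout removes from this probability.

### 4.2 Keeping a beam

In a wider beam, a candidate can be kept while trailing better candidates, and the number of places left for a tie is random. A separate argument determines the order of the ceiling at every width.

**Theorem 3 (Beam ceiling).** *There are absolute constants $c,C>0$ such that, for all $1\le B<K$,*

$$c\log\binom KB\;\le\;\sup_{V,S}A_B(S)\;\le\;C\log\binom KB.$$

*(Proof in Appendix C.)*

For $B\le K/2$, the ceiling per kept branch is therefore of order $\log(eK/B)$. It is bounded whenever the beam keeps a fixed fraction of the pool. By (1), the upper bounds in Theorems 2 and 3 cover arbitrary tie rules.

**Takeaway.** Over all budgets together, a tie-breaker earns at most a constant times the number of bits needed to name the kept set.

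## 5 Beyond Reference-Graded Ties

**Larger weights.** Tie-breaking corresponds to adding a score to the counts with a small weight. The sum rule has an exact form for larger weights as well.

**Proposition 4 (Weighted scores).** *Rank candidates by $X_j+S_j$, where no difference $S_i-S_j$ with $i\ne j$ is an integer. The gain over the baseline, summed over all budgets and widths, is a sum over pairs with $V_i>V_j$. With $d=S_i-S_j$ and $r=\frac{V_j(1-V_i)}{V_i(1-V_j)}<1$, the pair contributes*

$$\frac12+\sum_{k=1}^{\lfloor d\rfloor}r^k\quad\text{if }d>0,\qquad\qquad-\frac12-\lfloor-d\rfloor\quad\text{if }d<0.$$

*(Proof in Appendix A.)*

Each further unit of weight costs exactly one on a wrongly ordered pair. On a correctly ordered pair, its return decreases geometrically.

**Consensus value.** Without reference answers, rollouts can be graded against the most common answer in the pool (Wang et al., 2023; Anonymous, 2026). No finite ceiling then exists.

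**Example 5 (Infinite lifetime value).** Two candidates each return the same wrong answer with probability $0.6$. Otherwise the first returns the correct answer and the second returns a different wrong answer, so $V=(0.4,0)$. Except with probability exponentially small in $m$, the shared wrong answer is the consensus. Its counts are independent $\mathrm{Bin}(m,0.6)$ variables. By the local central limit theorem, they tie with probability asymptotic to $(0.96\pi m)^{-1/2}$. A perfect score gains $0.2$ on a tie, so its gain is asymptotic to $0.2\,(0.96\pi m)^{-1/2}$. The sum diverges.

## 6 Related Work

**Scores on rollout ties.** The closest work is Anonymous (2026), whose selection model we use. Its Proposition F.2 and Corollary F.3 show that sampling the tied leaders once more is as good as sampling every candidate once more. Our Lemma A.1 is that fact stated for whole rankings, and we claim no credit for the idea. That paper does not sum gains over budgets or consider beams.

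**Bernoulli selection.** Bechhofer & Kulkarni (1982) and Jennison (1983) show that curtailed sampling can preserve the probability of correct selection exactly. Wu & Chen (2026) study least favorable configurations for binomial top-$t$ selection at a given sample size. The fact behind the two-branch sum rule is classical: a nearest-neighbor walk with drift $\Delta>0$ spends expected time $1/\Delta$ at its starting point (Feller, 1968).

**Following the leader.** At width one, lifetime value is the reduction in expected cumulative regret that a tie rule gives to Follow the Leader (see de Rooij et al., 2014, for this algorithm). If one expert never errs, following a random leader makes at most $H_K-1$ expected mistakes. This is folklore (for the setting, see Karlin & Peres, 2017, Chapter 18). It gives the case $V_1=1$ of our upper bound, and our extremal example imitates its worst case. Theorem 2 obtains the same constant for all recoverabilities, although the regret itself is then unbounded over $V$.

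**Random $k$-sets.** Bárány & Steiger (1994), Clarkson (2004), and Leroux & Rademacher (2021) bound the expected number of $k$-element subsets that a hyperplane can cut from a random point set. The form of Theorem 3 resembles Clarkson's planar bound for independent coordinates. Those results assume general position, whereas rollout ties can involve most of the pool. We do not use them.

## 7 Limitations

Our results assume independent binary rollouts and a fixed set of candidates. They do not describe how a choice affects later rounds of search. Lifetime value weights all budgets equally, and for nearly equal branches most of it lies beyond practical budgets. Equation (2) gives this remainder, summed over widths. We do not determine the sharp constant in Theorem 3 or the largest loss at intermediate widths. We report no experiments.

## 8 Conclusion

Tie-breaking gains obey laws that are invisible at a single budget. Their total over budgets and widths is a rank correlation. Their ceiling is exactly $H_K-1$ for one selected branch, and of order $\log\binom KB$ for a beam.

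## REFERENCES

Anonymous. A Score Is Not a Selector: From Prediction to Branch Selection at Test Time. Under review at ICLR 2027, 2026.

Imre Bárány and William Steiger. On the expected number of $k$-sets. *Discrete & Computational Geometry*, 11:243–263, 1994.

Robert E. Bechhofer and Radhika V. Kulkarni. Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations. In *Statistical Decision Theory and Related Topics III*, 1982.

Kenneth L. Clarkson. On the expected number of $k$-sets of coordinate-wise independent points. Manuscript, 2004.

Steven de Rooij, Tim van Erven, Peter D. Grünwald, and Wouter M. Koolen. Follow the Leader If You Can, Hedge If You Must. *Journal of Machine Learning Research*, 2014.

William Feller. *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, 1968.

Christopher Jennison. Equal probability of correct selection for Bernoulli selection procedures. *Communications in Statistics: Theory and Methods*, 12(24):2887–2896, 1983.

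Anna R. Karlin and Yuval Peres. *Game Theory, Alive*. American Mathematical Society, 2017.

Maurice G. Kendall. A new measure of rank correlation. *Biometrika*, 30:81–93, 1938.

Brett Leroux and Luis Rademacher. Improved bounds for the expected number of $k$-sets, 2021. arXiv:2106.04782.

Hunter Lightman et al. Let's Verify Step by Step, 2023. arXiv:2305.20050.

Peiyi Wang et al. Math-Shepherd: Verify and Reinforce LLMs Step-by-step without Human Annotations, 2024. arXiv:2312.08935.

Xuezhi Wang et al. Self-Consistency Improves Chain of Thought Reasoning in Language Models, 2023. arXiv:2203.11171.

Yinhao Wu and Pinyuen Chen. Least-Favorable Location for Binomial Top-$t$ Selection, 2026. arXiv:2609.03466.

## A Proofs of the Sum Rules

This appendix proves Theorem 1 and Proposition 4. Throughout the appendices, each candidate has one infinite sequence of rollouts, and budget $m$ uses the first $m$.

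**Lemma A.1 (One more rollout; after Anonymous, 2026).** *Let $X_j$ be the counts at budget $m$ and $\xi_j$ the next outcomes. The lexicographic ranking by $(X_j,\xi_j,U_j)$ has the same law as the baseline ranking at budget $m+1$.*

*Proof.* The total $x+\xi$ is nondecreasing along the lexicographic order of pairs $(x,\xi)$. So this ranking sorts by totals and resolves equal totals by $(-\xi_j,U_j)$. Given all totals, the $\xi_j$ are independent, and $\xi_j$ is Bernoulli with parameter $y/(m+1)$ when its total is $y$. Each group with equal totals is therefore ordered uniformly, independently of the other groups. □

**Proof of Theorem 1.** Fix a pair with $V_i>V_j$. If its counts are tied, one more rollout followed by a uniform choice puts $i$ first with probability $\frac12+\frac12(V_i-V_j)$. Lemma A.1 gives

$$e_{ij}(m)-e_{ij}(m+1)=\tfrac12(V_i-V_j)\Pr[X_i=X_j\text{ at budget }m]. \tag{3}$$

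In any ranking, the number of widths at which a candidate is kept equals the number of candidates below it. The kept recoverability, summed over widths, is thus the sum over pairs of the recoverability of the higher-ranked member.

The score changes a pair's order only when its counts tie. In that case it changes the pair's expected contribution by $\frac12(V_i-V_j)\operatorname{sgn}(S_i-S_j)$. By (3),

$$\sum_{B=1}^{K-1}G_{m,B}(S)=\sum_{V_i>V_j}\operatorname{sgn}(S_i-S_j)\big(e_{ij}(m)-e_{ij}(m+1)\big).$$

We have $e_{ij}(0)=\frac12$, and $e_{ij}(m)\to0$ by the law of large numbers. Summing over $m\ge n$ gives (2). Finally, $|G_{m,B}(S)|\le G_{m,B}(V)-G_{m,B}(-V)$ by (1). These nonnegative bounds sum to at most $\binom K2$, by the same identity applied to $V$ and $-V$. □

**Proof of Proposition 4.** The reduction to pairs is unchanged. As $m$ grows, $D=X_i-X_j$ is a walk that steps up with probability $V_i(1-V_j)$ and down with probability $V_j(1-V_i)$. Summing (3) shows that its expected time at zero is $1/(V_i-V_j)$. For $k\ge1$, it reaches $k$ with probability one and $-k$ with probability $r^k$, by gambler's ruin. By the Markov property, its expected times there are $1/(V_i-V_j)$ and $r^k/(V_i-V_j)$.

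If $d>0$, the score gains $\frac12(V_i-V_j)$ when $D=0$ and $V_i-V_j$ when $-\lfloor d\rfloor\le D\le-1$. If $d<0$, it loses these amounts when $D=0$ and when $1\le D\le\lfloor-d\rfloor$, respectively. Multiplying by the expected times gives the formula. □

## B Proof of the Harmonic Bounds

This appendix proves Theorem 2. We first compare what one rollout does inside a tie with the differences in recoverability there.

### B.1 One rollout inside a tie

**Lemma B.1.** *Give one rollout each to $t\ge2$ candidates with recoverabilities $v_1\ge\dots\ge v_t$, and choose uniformly among those with the best outcome. Let $w_i$ be the probability of choosing $i$. Then*

$$\frac1t-w_t\;\ge\;\frac1t\Big(\frac1{t-1}\sum_{i<t}v_i-v_t\Big),\qquad\qquad w_1-\frac1t\;\le\;v_1-\frac1t\sum_{i\le t}v_i.$$

*Proof.* For the first inequality, fix $v_t=v$. Both sides are affine in each other parameter, which ranges over $[v,1]$. It suffices to treat the case where $r$ of them equal $1$ and the rest equal $v$. Splitting on the outcome of candidate $t$ and integrating over its uniform tie variable gives

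$$w_t=g(r):=v\int_0^1(1-u)^r(1-vu)^{t-1-r}\,du+\mathbf 1\{r=0\}\frac{(1-v)^t}{t}.$$

The integrand is geometric in $r$, so both terms are convex on $\{0,\dots,t-1\}$. Also $g(0)=1/t$ by symmetry, and $g(t-1)=v/t$. Hence $g(r)\le\frac1t\big(1-\frac{r(1-v)}{t-1}\big)$, as required.

For the second inequality, fix $v_1=v$. The same reduction leaves the case where $r\ge1$ parameters, including $v_1$, equal $v$ and the rest are zero. Then

$$w_1-\frac1t=\big(1-(1-v)^r\big)\Big(\frac1r-\frac1t\Big)\le v\Big(1-\frac rt\Big).\qquad□$$

### B.2 The three bounds

For $k\ge2$, let $\mathcal T_k$ be the set of candidates with the largest count within $[k]$. Define

$$D_k=\frac{\bar V_{\mathcal T_k\setminus\{k\}}-V_k}{|\mathcal T_k|}\quad\text{if }k\in\mathcal T_k\text{ and }|\mathcal T_k|\ge2,$$

and $D_k=0$ otherwise. Thus $D_k\ge0$. Let $\pi_k(m)$ be the probability that $k$ has the largest key within $[k]$ at budget $m$. Apply Lemma A.1 to the pool $[k]$, and the first inequality of Lemma B.1 to $\mathcal T_k$. Writing $\mathbb E_m$ for expectation at budget $m$, we get

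$$\mathbb E_mD_k\le\pi_k(m)-\pi_k(m+1),\qquad\text{so}\qquad\sum_{m\ge0}\mathbb E_mD_k\le\pi_k(0)=\frac1k. \tag{4}$$

Let $\mathcal T=\mathcal T_K$. Whenever $k\in\mathcal T$, we have $\mathcal T_k=\mathcal T\cap[k]$.

*Largest gain.* Remove members of $\mathcal T$ in decreasing order of index until one remains. Removing $k$ raises the mean recoverability by exactly $D_k$. Hence

$$\max_{j\in\mathcal T}V_j-\bar V_{\mathcal T}\le\sum_{k=2}^KD_k.$$

By (1) and (4), $A_1(S)\le\sum_{k=2}^K1/k=H_K-1$.

*Largest loss.* If $|\mathcal T|\ge2$ and $k$ is its largest index, then $\bar V_{\mathcal T}-V_k=(|\mathcal T|-1)D_k\le(k-1)D_k$. By (1) and (4),

$$-A_1(S)\le\sum_{k=2}^K\frac{k-1}{k}=K-H_K.$$

*Smallest gain of a perfect score.* Let $p_1(m)$ be the probability that the baseline selects candidate $1$. Lemma A.1 and the second inequality of Lemma B.1 give

$$p_1(m+1)-p_1(m)\le\mathbb E_m\big[\mathbf 1\{1\in\mathcal T\}(V_1-\bar V_{\mathcal T})\big]\le G_{m,1}(V).$$

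If $V_1>V_2$, the left side sums to $1-1/K$. Equality holds for $V=(1,0,\dots,0)$.

### B.3 Sharpness

We give the construction at every width, since Appendix C also uses it. Set $V_1=\dots=V_B=1$. For $k>B$, set $V_k=1-\lambda_k$ with $\lambda_k=\varepsilon^{K+1-k}$. Let $\varepsilon\to0$ with $K$ fixed.

The set $\mathcal T$ consists of the candidates that have not yet failed. With probability tending to one, first failures occur in the strict order $K,K-1,\dots,B+1$, so $\mathcal T$ visits every $[k]$ with $k>B$. Once there, it stays for an expected number of budgets equal to

$$\frac1{1-\prod_{i\le k}V_i}=\frac{1+o(1)}{\lambda_k}.$$

During this stay, $\bar V_{\mathcal T}=1-(1+o(1))\lambda_k/k$, and the perfect score gains $(1+o(1))B\lambda_k/k$ per budget. Its gain is never negative, so

$$\sup_VA_B^\star(V)\ge B\,(H_K-H_B). \tag{5}$$

At $B=1$ this is $H_K-1$. At the same width, the score $-V$ never gains, and it loses $(1+o(1))\lambda_k(1-1/k)$ per budget during the stay. Its total loss therefore tends to $K-H_K$. This completes the proof of Theorem 2. □

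## C Proof of the Beam Ceiling

This appendix proves Theorem 3. We bound how often a kept candidate is tied at the edge of the beam, and then how quickly an inferior candidate leaves the beam. The two estimates match closely enough that their combination telescopes over the scales of the gaps.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. Put $b=\min(B,K-B)$. Since $(K/b)^b\le\binom KB\le(eK/b)^b$ and $K/b\ge2$, the quantities $\log\binom KB$, $b\log(K/b)$, and $b\log(eK/b)$ agree up to constant factors.

### C.1 Reduction to one side of the beam

Exchanging successes with failures, and kept candidates with dropped ones, gives $A_B^\star(V)=A_{K-B}^\star(1-V)$. Together with (5), this proves the lower bound:

$$\sup_VA_B^\star(V)\ge b\log\frac{K+1}{b+1}\ge b\log\frac{K+b}{2b}\ge\frac b2\log\frac Kb.$$

For the upper bound, put $\theta=V_B$. Under the baseline at budget $m$, let $p_j$ be the probability that $j$ is kept. Let $q_j$ be the probability that $j$ is kept and some dropped candidate has the same count. We will prove, for all $V$ and $B$, that

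$$Q(V,B):=\sum_{m\ge1}\sum_{j>B}(\theta-V_j)\,q_j\le Cb\log(eK/b). \tag{6}$$

To see that this suffices, let $\mathcal K$ and $\mathcal K'$ be the sets kept by the baseline and the perfect score from the same counts. The sets $\mathcal K'\setminus\mathcal K$ and $\mathcal K\setminus\mathcal K'$ have equal size, and all their members share one count. The realized gain is

$$\sum_{i\in\mathcal K'\setminus\mathcal K}(V_i-\theta)+\sum_{j\in\mathcal K\setminus\mathcal K'}(\theta-V_j).$$

In expectation and summed over $m\ge1$, the second sum is at most $Q(V,B)$. In the first sum, only indices $i\le B$ contribute positively, and $V_i-\theta\le V_i-V_{B+1}$. By the exchange above, its total is at most $Q(1-V,K-B)$, with candidates reindexed. Budget zero contributes at most $b$. Thus (6) and (1) imply the theorem.

### C.2 How often a kept candidate is tied

Write $\sigma_j^2=V_j(1-V_j)$.

**Lemma C.1.** *For $m\ge1$ and any $x\in(0,1]$,*

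$$q_j\le2(p_j+x)\min\Big\{1,\sqrt{\frac{\log(e/x)}{m\sigma_j^2}}\Big\},$$

*where the minimum is $1$ if $\sigma_j=0$.*

*Proof.* Since $q_j\le p_j$, we may assume $\sigma_j>0$ and $p_j>0$. Let $L$ be the $B$-th largest key among the other candidates, and let $\psi(k)=\Pr[k+U_j>L]$ for integers $k$. The event defining $q_j$ implies $Y_j-1\le L<Y_j$. Hence $q_j\le\mathbb E[\psi(X_j)-\psi(X_j-1)]$.

Let $Z\sim\mathrm{Bin}(m+1,V_j)$, $\nu=(m+1)\sigma_j^2$, and $\varphi=\psi(Z-1)$. Writing $Z$ as a sum of Bernoulli variables gives

$$\operatorname{Cov}(Z,\varphi)=\nu\,\mathbb E[\psi(X_j)-\psi(X_j-1)]\ge\nu q_j.$$

Since $\psi$ is nondecreasing, $\alpha:=\mathbb E\varphi\le p_j$. If $\alpha=0$, then $q_j=0$. Otherwise, for $0<\lambda\le1$, Jensen's inequality under the weight $\varphi/\alpha$ gives

$$e^{\lambda\operatorname{Cov}(Z,\varphi)/\alpha}\le\frac{\mathbb Ee^{\lambda(Z-\mathbb EZ)}}{\alpha}\le\frac{e^{\lambda^2\nu}}{\alpha}.$$

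Here we used $\varphi\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. With $\ell=\log(e/p_j)$, we have $\alpha\log(1/\alpha)\le p_j\ell$, so $q_j\le p_j\big(\lambda+\ell/(\lambda\nu)\big)$. Take $\lambda=\sqrt{\ell/\nu}$ if $\ell\le\nu$, and use $q_j\le p_j$ otherwise. In both cases $q_j\le2\Gamma(p_j)$, where

$$\Gamma(p)=p\min\Big\{1,\sqrt{\log(e/p)/(m\sigma_j^2)}\Big\}.$$

On $(0,1]$, $\Gamma$ is increasing and $\Gamma(p)/p$ is nonincreasing. Therefore $\Gamma(p_j)\le(p_j+x)\Gamma(x)/x$. □

### C.3 How quickly an inferior candidate leaves

We need two standard estimates for binomial laws, which we prove for completeness.

**Lemma C.2.** *Let $0\le v<v'\le1$, $\gamma=v'-v$, and $s\ge\max\{v(1-v),\gamma\}$. For $n\ge1$, let the overlap $o_n$ be one minus the total variation distance between $\mathrm{Bin}(n,v)$ and $\mathrm{Bin}(n,v')$. Then*

$$o_n\le e^{-n\gamma^2/(16s)},\qquad\qquad1-o_n\ge c\min\{1,\;n\gamma,\;\gamma\sqrt{n/s}\}.$$

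*Proof.* Bounding a minimum by a geometric mean gives $o_n\le a^n$, where $a=\sqrt{vv'}+\sqrt{(1-v)(1-v')}$. Since $v'(1-v)\le2s$,

$$1-a^2=\Big(\sqrt{v'(1-v)}-\sqrt{v(1-v')}\Big)^2\ge\frac{\gamma^2}{4v'(1-v)}\ge\frac{\gamma^2}{8s}.$$

This proves the first bound.

For the second, put $t=\min\{1,(ns)^{-1/2}\}$. If $n\gamma t>1/2$, then $n\gamma^2/s>1/4$ and the first bound suffices. Otherwise, let $z=1-v+ve^{\mathrm it}$ and write $1-v'+v'e^{\mathrm it}=z(1+w)$. We have $|z|^2\ge1-v(1-v)t^2\ge\max\{3/4,1-1/n\}$, so $|z|^n\ge1/2$. Also $\gamma t/2\le|w|\le2\gamma t$, so $n|w|\le1$. Comparing characteristic functions at $t$ gives

$$2(1-o_n)\ge|z|^n\,|(1+w)^n-1|\ge\tfrac12\big(n|w|-(e^{n|w|}-1-n|w|)\big)\ge\tfrac{3-e}2\,n|w|\ge cn\gamma t.\qquad□$$

For $\delta\in(0,1]$, say that candidate $j$ has *scale* $\delta$ if $\delta/2<\theta-V_j\le\delta$. Such a candidate has $j>B$ and $|\sigma_j^2-\theta(1-\theta)|\le\delta$. For $m\ge1$ and $\Lambda\ge1$, define

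$$s=\theta(1-\theta)+\delta,\qquad h=\frac{m\delta^2}{s},\qquad\omega_\Lambda=\min\{m\delta,\;h+\sqrt{\Lambda h}\}.$$

Note that $h\le\omega_\Lambda\le m\delta$, and that $\omega_\Lambda/\sqrt m$ is nondecreasing in $m$. Let $N(\delta)=\#\{i:V_i\ge\theta-\delta\}$, so that $B\le N(\delta)\le K$.

**Lemma C.3.** *Let $j$ have scale $\delta$.*

*(a) For $1\le\Lambda\le3$, we have $p_j\le C\frac j{j-B}\,e^{-c\omega_\Lambda}$.*

*(b) If $j>2B$, $N=N(\delta/4)$, and $\Lambda=\log(eN/B)$, then $p_j\le C\frac BN\,e^{-c\omega_\Lambda}$.*

*Proof of (a).* Let $Z\sim\mathrm{Bin}(m,\theta)$. Binomial laws have monotone likelihood ratios, so their overlap is attained by a threshold test. By Lemma C.2, some integer $x_0$ satisfies

$$\Pr[X_j>x_0]+\Pr[Z\le x_0]\le e^{-ch}.$$

Let $\mathcal E$ be the event that the $B$-th largest count is at most $x_0$. The number of kept candidates outside $[B]$ equals the number of dropped candidates in $[B]$. On $\mathcal E$, each of the latter has count at most $x_0$. Thus

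$$\sum_{i>B}\Pr[i\text{ kept},\,\mathcal E]\le B\Pr[Z\le x_0].$$

For $B<i<j$, the $i$-th term is at least the $j$-th. Indeed, swapping $Y_i$ and $Y_j$ preserves $\mathcal E$ and maps "$j$ kept, $i$ dropped" to "$i$ kept, $j$ dropped". By monotone likelihood ratios, this does not decrease the joint density of the keys. So the $j$-th term is at most $\frac B{j-B}\Pr[Z\le x_0]$.

Outside $\mathcal E$, a kept candidate has count above $x_0$. Hence $p_j\le\frac j{j-B}e^{-ch}$. Finally, $\omega_\Lambda\le2h+1$ for $\Lambda\le3$.

*Proof of (b).* If $N\le4B$, then $\Lambda\le3$ and (a) suffices. Assume $N>4B$, and put $v'=\theta-\delta/4\in(0,1)$. Lemma C.2 applies to $V_j$ and $v'$ with $\delta/4<\gamma\le\delta$. Let $o_n$ denote their overlap.

Define $F_m(u)=\Pr[Y_j>y]$, where $y$ is the level that a key with recoverability $v'$ exceeds with probability $u$. To be kept, $j$ must beat the $B$-th largest key among the $N$ candidates with $V_i\ge v'$. Lowering their recoverabilities to $v'$ makes this easier. Therefore

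$$p_j\le\mathbb EF_m(W),\qquad W\sim\mathrm{Beta}(B,N-B+1). \tag{7}$$

By the Neyman–Pearson lemma, $F_m(u)$ is the least probability under $V_j$ of a randomized event of $m$ rollouts that has probability $u$ under $v'$. Consequently $F_m(u)$ is convex in $u$, nonincreasing in $m$, and at most $u$. Intersecting events on disjoint rollouts gives

$$F_{n+n'}(uu')\le F_n(u)F_{n'}(u'). \tag{8}$$

The concave function $u-F_n(u)$ is nonnegative and attains its maximum $1-o_n$ at some $u_*\ge1-o_n$. By concavity, it is at least $u(1-o_n)$ for $u\le u_*$, and at least $(1-u)(1-o_n)$ for $u>u_*$. In the latter range we also have $1-u<o_n$. It follows that

$$F_n(u)\le o_nu\quad(u\le\tfrac12),\qquad\qquad F_n(u)\le o_n\frac u{1-u}\quad(u<1). \tag{9}$$

*Case $h\ge\Lambda$.* Since $\mathbb E[W/(1-W)]=B/(N-B)$, equations (7) and (9) give $p_j\le2(B/N)o_m\le2(B/N)e^{-ch}$. Here $\omega_\Lambda\le2h$, which proves the claim.

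*Case $h<\Lambda$.* Split the rollouts into $k=\min\{m,\lfloor\log_4(N/B)\rfloor\}\ge1$ blocks of size $n=\lfloor m/k\rfloor\ge m/(2k)$, discarding the remainder. For $u\le2^{-k}$, equations (8) and (9) give

$$F_m(u)\le F_n(u^{1/k})^k\le o_n^k\,u.$$

For $u>2^{-k}$, we have $F_m(u)\le u\le2^ku^2$. Since $\mathbb EW\le B/N$, $\mathbb EW^2\le2B^2/N^2$, and $2^k\le\sqrt{N/B}$,

$$p_j\le\frac BN\Big(o_n^k+2\sqrt{B/N}\Big).$$

Lemma C.2 gives $o_n^k\le e^{-k(1-o_n)}\le\exp\big(-c\min\{k,m\delta,\sqrt{kh}\}\big)$. If $k=m$, this minimum is at least $m\delta/\sqrt2$, because $\delta\le1$ and $s\le2$. Otherwise $k\ge c\Lambda$. In both cases, the minimum is at least a constant times

$$\min\{\Lambda,m\delta,\sqrt{\Lambda h}\}\ge\omega_\Lambda/2,$$

where the inequality uses $h<\Lambda$. The remaining term satisfies $\sqrt{B/N}=e^{(1-\Lambda)/2}\le Ce^{-\omega_\Lambda/4}$. □

### C.4 Summing over budgets and scales

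**Lemma C.4.** *Let $J$ be a set of candidates of scale $\delta$. Let $\beta,\rho>0$ and $\Lambda\ge1$ satisfy $|J|\le\beta\rho e^\Lambda$. Suppose that, for absolute constants $c_0,C_0>0$ and all $m\ge1$,*

$$\sum_{j\in J}p_j\le C_0\,\beta\min\{1,\rho e^{-c_0\omega_\Lambda}\}.$$

*Then*

$$\sum_{m\ge1}\sum_{j\in J}(\theta-V_j)\,q_j\le C\beta\log(1+\rho).$$

*Proof.* Write $\omega=\omega_\Lambda$ and $R=\log(1+\rho)$. Apply Lemma C.1 with $x=e^{-\Lambda-R-c_0\omega}$. This choice gives

$$|J|\,x\le\beta\frac\rho{1+\rho}e^{-c_0\omega}\le\beta\min\{1,\rho e^{-c_0\omega}\}.$$

We claim that, for $j\in J$,

$$m\delta\min\Big\{1,\sqrt{\frac{\log(e/x)}{m\sigma_j^2}}\Big\}\le C\big(\omega+\sqrt{R\omega}\big). \tag{10}$$

If $\theta(1-\theta)\le2\delta$, then $m\delta\le3h\le3\omega$, which gives (10). Otherwise $\sigma_j^2\ge\theta(1-\theta)-\delta\ge s/3$, and the left side is at most

$$C\min\big\{m\delta,\sqrt{h(\Lambda+R+\omega)}\big\}\le C\big(\min\{m\delta,\sqrt{h\Lambda}\}+\sqrt{hR}+\sqrt{h\omega}\big).$$

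This gives (10) because $h\le\omega$. The sum in the lemma is therefore at most

$$C\beta\sum_{m\ge1}\frac1m\min\{1,\rho e^{-c_0\omega}\}\big(\omega+\sqrt{R\omega}\big).$$

Since $\omega/\sqrt m$ is nondecreasing, the budgets with $\omega\in[y,2y)$ lie in an interval $[m_0,4m_0)$. Their reciprocals sum to at most $3$. It remains to show that

$$\sum_{y\in\{2^i:\,i\in\mathbb Z\}}\min\{1,\rho e^{-c_0y}\}\big(y+\sqrt{Ry}\big)\le CR.$$

If $\rho\le1$, this sum is at most $C\rho$, and $\rho\le2R$. If $\rho>1$, the terms with $y\le2R/c_0$ are bounded by geometric series of total $CR$. Each later term is at most $Cye^{-c_0y/2}$, so those terms sum to a constant. Since $R\ge\log2$, the bound follows. □

**Proof of (6).** Candidates with $V_j=\theta$ contribute nothing. Every other candidate $j>B$ has exactly one scale of the form $\delta=2^{-a}$, with $a\ge0$ an integer.

*Candidates with $B<j\le2B$.* There are $b$ such indices. For each one that contributes, apply Lemma C.4 with $J=\{j\}$, $\beta=\Lambda=1$, and $\rho=j/(j-B)$. The hypothesis follows from Lemma C.3(a) and $p_j\le1$. Their total contribution is at most

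$$C\sum_{l=1}^b\log\Big(2+\frac Bl\Big)\le Cb\log\frac{3eB}b\le Cb\log\frac{eK}b.$$

*Candidates with $j>2B$.* These exist only if $b=B$. Let $J$ consist of those with scale $\delta=2^{-a}$, and suppose it is nonempty. Apply Lemma C.4 with

$$\beta=B,\qquad\rho=\frac{|J|}{N(\delta/4)},\qquad\Lambda=\log\frac{eN(\delta/4)}B.$$

Here $\beta\rho e^\Lambda=e|J|$. The other hypothesis follows from Lemma C.3(b) and $\sum_jp_j=B$. Since $N(\delta/4)+|J|\le N(\delta)$, the total over all scales is at most

$$CB\sum_{a\ge0}\log\frac{N(2^{-a})}{N(2^{-a-2})}\le2CB\log\frac KB.$$

The last sum telescopes separately over even and odd $a$. This proves (6) and completes the proof of Theorem 3. □
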